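# Minimax Type I Error Bounds for Holdout Predictive Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive checks are convenient because one set of replicated data can serve many diagnostics. The holdout predictive check (HPC) builds its replicates from $n$ training observations and compares them with $m$ held-out observations. It is known to be calibrated for asymptotically normal diagnostics. We ask how well any check of this form, Bayesian or not, can control the type I error over all prespecified diagnostics of the held-out data. In the $k$-dimensional Gaussian location model we give upper and lower bounds for every $k,n,m$ and level $\alpha$. For $m\le n$, the best achievable worst-case error is

$$\alpha\left(\frac{n+m}{n+m\,\alpha^{2/k}}\right)^{k},$$

up to factors logarithmic in this quantity. For $\alpha<1/2$ and $k\to\infty$, the best achievable error tends to $1$ if $m>n$ and to $1/2$ if $m=n$. If $m<n$, it is eventually within constant factors of $\Phi\big(\sqrt{(n-m)/(n+m)}\,\Phi^{-1}(\alpha)\big)$. The main bounds extend, in a local asymptotic sense, to regular parametric models of fixed dimension with $m/n\to s\in(0,1]$. There the upper bound is attained by reweighting the HPC replicates.

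## 1 Introduction

A researcher who has fit a model rarely has only one question about it. She may want to examine its tails, its correlations, and summaries particular to her application. Predictive checks let her simulate replicated data once and then compare them with real data through any diagnostic she chooses.

The holdout predictive check of Moran, Blei and Ranganath (2024) splits the data into a training set $\mathbf y^{\rm obs}$ and a holdout set $\mathbf y^{\rm new}$. For a diagnostic $d$, it reports

$$p=\Pr\big(d(\mathbf y^{\rm rep})\ge d(\mathbf y^{\rm new})\mid \mathbf y^{\rm obs},\mathbf y^{\rm new}\big),\tag{1}$$

where $\mathbf y^{\rm rep}$ follows the posterior predictive distribution given $\mathbf y^{\rm obs}$. This reference distribution has two attractive features. It does not see the holdout data, and it does not depend on the diagnostic.

Moran et al. prove that (1) is asymptotically uniform when $d$ is asymptotically normal, and their experiments suggest that the guarantee extends further. How far can it go? We keep the two features above and allow any reference distribution at all. It may come from another prior, a bootstrap, subsampling, or a generator designed for the purpose. We then ask for the smallest type I error that can be guaranteed for every diagnostic.

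In the Gaussian location model we answer this question up to logarithmic factors. The cost of holding out can be large. With an equal split and 100 parameters, every holdout check has a quadratic diagnostic and a parameter value for which a nominal 5% test rejects the correct model at least 32% of the time. This is true at every sample size. When the holdout set is smaller than the training set, there is a guarantee that holds in all dimensions and vanishes with $\alpha$. Its best possible order is $\alpha^{(n-m)/(n+m)+o(1)}$ as $\alpha\to0$.

Section 2 defines holdout checks and gives an example. Section 3 states the bounds. Section 4 compares the optimal check with existing ones, and Section 5 discusses what remains open. Proofs are in Appendix A.

### 1.1 Related work

Posterior predictive checks go back to Guttman (1967) and Rubin (1984). Meng (1994) bounds their error by $2\alpha$ on average over the prior. Barber and Ramdas (2026) extend this bound to finitely many replicates, each conditionally i.i.d. with the tested data given a latent variable.

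The closest results are the calibration theorems of Moran et al. (2024) and of Li and Huggins (2022), who proposed the same check independently. Both build on Robins, van der Vaart and Ventura (2000). Dutta and Moran (2026) allow general reference distributions. All of these theorems assume a central limit theorem for the diagnostic. None gives a lower bound over all reference distributions or a guarantee over all diagnostics.

Co-sufficient sampling and its approximations do cover all diagnostics (Barber and Janson, 2022; Bhaduri et al., 2025), but their replicates depend on the tested data. Barber and Janson also show that the parametric bootstrap can fail for some statistics, and Awan and Cai (2020) show that its samples have the wrong marginal law. Those failures concern one generator.

Sample amplification (Axelrod et al., 2020, 2022) gives lower bounds for all generators. In high dimension, $n$ observations cannot be turned into a convincing sample of appreciably larger size. Theorem 2(a) below reflects the same obstruction. For $m\le n$, however, the marginal law of the holdout set can be matched exactly, so those bounds say nothing. Our lower bound uses a different argument.

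Our upper bound uses a dimensional form of Borell's (1982) reverse hypercontractivity. For $m\le n$, it is a form of Theorem 4.1(iv) of Bakry, Bolley and Gentil (2010), with exponents of opposite sign where their statement has exponents of the same sign. Barthe and Wolff (2018) give a general theory of such inequalities. We include a direct proof that combines a Harnack inequality with the Prékopa–Leindler inequality, a combination also used by Nakamura and Tsuji (2022). Our contribution is the minimax theorem, and in particular the matching bound against arbitrary reference distributions.

## 2 Holdout Checks

Until Section 3.2, the observations are i.i.d. $N(\theta,I_k)$ with $\theta\in\mathbb R^k$ unknown. The training set has size $n$, the holdout set has size $m$, and $s=m/n$.

**Definition 1 (Holdout check).** A holdout check is a Markov kernel $Q(\cdot\mid\mathbf y^{\rm obs})$ from training sets to datasets of size $m$. A diagnostic is a measurable real function of a dataset of size $m$. The $p$-value is (1) with $\mathbf y^{\rm rep}\sim Q(\cdot\mid \mathbf y^{\rm obs})$.

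**Definition 2 (Size).** For $\alpha\in(0,1)$, the size of $Q$ and the minimax size are

$$\mathrm{size}_\alpha(Q)=\sup_{\theta}\sup_d P_\theta(p\le\alpha),\qquad R_k(\alpha)=\inf_Q\mathrm{size}_\alpha(Q).$$

One family of checks will be enough for our main upper bound. For $v>0$, the check $Q_v$ generates

$$y_i^{\rm rep}=\bar{\mathbf y}^{\rm obs}+\sqrt{v/m}\,Z+e_i-\bar e,\qquad i=1,\dots,m,$$

where $Z,e_1,\dots,e_m$ are independent $N(0,I_k)$. The HPC with a flat prior is $Q_{1+s}$. The plug-in bootstrap is $Q_1$.

### 2.1 Example

First let $d$ be one coordinate of the sample mean. Then $Q_v$ rejects with probability $\Phi\big(\sqrt{v/(1+s)}\,\Phi^{-1}(\alpha)\big)$. Calibration for this diagnostic requires $v=1+s$.

Now let $\theta=0$ and $d(\mathbf y)=-\|\bar{\mathbf y}\|^2$. As $k\to\infty$, in probability,

$$m\|\bar{\mathbf y}^{\rm new}\|^2/k\to1,\qquad m\|\bar{\mathbf y}^{\rm rep}\|^2/k\to s+v .$$

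If $v>1-s$, the $p$-value tends to zero although the model is correct.

The two diagnostics make incompatible demands on $v$. The next section shows that leaving the Gaussian family does not remove the conflict.

## 3 The minimax size of holdout checks

Put $\lambda=\alpha^{2/k}$. Let $g=1+s$ if $s\le1$, and $g=2\sqrt s$ if $s\ge1$. Define

$$\Psi(\alpha)=\begin{cases}\alpha\left(\dfrac{g}{1+s\lambda}\right)^k,& s\lambda<1,\\[2mm] 1,& s\lambda\ge1.\end{cases}$$

The function $\Psi$ is continuous, nondecreasing and at most $1$, and $\Psi(\alpha)/\alpha$ is nonincreasing. When $s\lambda<1$, also define

$$r(\alpha)=\frac{1-s\lambda}{1+s\lambda},\qquad v(\alpha)=r(\alpha)(1+s)+(s-1)_+ .\tag{2}$$

**Theorem 1.** *In the Gaussian location model, for all $k,n,m\ge1$ and $\alpha\in(0,1)$, with $\Psi=\Psi(\alpha)$,*

$$\frac{\Psi}{53\sqrt{\log(e/\Psi)}}\ \le\ R_k(\alpha)\ \le\ \Psi\log(e/\Psi).$$

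*The lower bound holds even if the only diagnostics allowed are $d_c(\mathbf y)=-\|\sqrt m\,\bar{\mathbf y}-c\|^2$, $c\in\mathbb R^k$. If $s\lambda<1$, the check $Q_{v(\alpha)}$ satisfies the upper bound.*

Thus quadratic diagnostics are, up to logarithms, as difficult as all measurable diagnostics together. Their sign does not matter for a two-sided check, which at level $2\alpha$ rejects whenever either one-sided check rejects at level $\alpha$.

For $m\le n$, the formula connects two regimes.

- As $\alpha\to0$ with $k$ fixed, $\Psi\sim(1+m/n)^k\alpha$. Each parameter multiplies the error by $1+m/n$, and $v(\alpha)$ tends to the HPC value $1+s$.
- As $k\to\infty$ with $\alpha$ fixed, $\Psi\to\alpha^{(n-m)/(n+m)}$. Here $v(\alpha)$ tends to $1-s$, the value at which the replicate has the correct marginal law.

The check in Theorem 1 is tuned to $\alpha$. The next result gives guarantees without tuning.

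**Proposition 1.** *In the same model, let $m\le n$. For every $\alpha\in(0,1)$:*

*(a) The mixture $Q^*=\sum_{j\ge1}Q_{v(e^{-j})}/(j(j+1))$ has size at most $46\,\Psi\log^3(e/\Psi)$.*

*(b) The flat-prior HPC has size at most $e^{ks\lambda}\,\Psi\log(e/\Psi)$.*

### 3.1 Data splitting in high dimension

For large $k$ the logarithmic factors can be removed. The behavior changes at the equal split.

**Theorem 2.** *In the Gaussian location model, fix $n$, $m$ and $\alpha\in(0,1/2)$.*

*(a) If $m>n$, then $R_k(\alpha)\to1$ as $k\to\infty$.*

*(b) If $m=n$, then $R_k(\alpha)\to1/2$ as $k\to\infty$.*

*(c) If $m<n$, put $\kappa=(n-m)/(n+m)$ and $\Lambda=\Phi(\sqrt\kappa\,\Phi^{-1}(\alpha))$. Then*

$$\liminf_{k\to\infty}R_k(\alpha)\ge\frac\Lambda4,\qquad \mathrm{size}_\alpha(Q_{1-s})\le\Lambda+\frac\alpha2\le\frac{3\Lambda}{2}\quad\text{for every }k.$$

We have $\Lambda=\alpha^{\kappa+o(1)}$ as $\alpha\to0$. So for no fixed split is there a guarantee of the form $C\alpha$ with $C$ independent of the dimension and the level.

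The proof also gives an explicit bound in finite dimension. Let $\bar F_\nu$ be the upper tail of Student's distribution with $\nu$ degrees of freedom. For $m\le n$, $k\ge2$, $t>0$ and $\varepsilon^2=(k-1)/(k-1+t^2)$,

$$R_k(\alpha)\ge\Big(1-\frac{\bar F_{k-1}(t)}{\alpha}\Big)\,\bar F_k\left(\frac{t}{1+s}\sqrt{\frac{k(1-s^2\varepsilon^2)}{k-1}}\right).\tag{3}$$

With $m=n$, $\alpha=0.05$ and $t=3$, this gives the following values.

| Dimension $k$ | 10 | 100 | 1000 |
|---|---|---|---|
| Every holdout check has size at least | 0.12 | 0.32 | 0.43 |

### 3.2 Regular parametric models

Now let the observations be i.i.d. from a model $\{P_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^k$ open. Assume the model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular Fisher information $\mathcal I$. Let $n\to\infty$ with $k$ fixed and $m/n\to s\in(0,1]$. Write $\theta_h=\theta_0+h/\sqrt m$. The *local size* of a sequence of holdout checks is

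$$\sup_{M<\infty}\ \limsup_{n\to\infty}\ \sup_{\|h\|\le M}\ \sup_d\ P_{\theta_h}(p\le\alpha).$$

For the upper bound we assume three further conditions under $\theta_0$.

1. An estimator $\hat\theta$ satisfies $\sqrt N(\hat\theta-\theta_0)=N^{-1/2}\mathcal I^{-1}\sum_{i\le N}\dot\ell(y_i)+o_P(1)$ on samples of size $N$.
2. A positive semidefinite matrix $\hat{\mathcal I}$, computed from $\mathbf y^{\rm obs}$, converges in probability to $\mathcal I$.
3. The total variation distance between the posterior given $\mathbf y^{\rm obs}$ and $N(\hat\theta(\mathbf y^{\rm obs}),\mathcal I^{-1}/n)$ tends to zero in probability.

**Algorithm 1 (Reweighted HPC).** Take $r$ and $v$ from (2).

1. Draw replicates $\mathbf y^{\rm rep}$ from the posterior predictive distribution given $\mathbf y^{\rm obs}$.
2. For each replicate, compute $D=\hat\theta(\mathbf y^{\rm rep})-\hat\theta(\mathbf y^{\rm obs})$ and the weight $W=\exp\{-m(1-r)D^\top\hat{\mathcal I}D/(2v)\}$.
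3. Report $p=\mathbb E\big[W\,1\{d(\mathbf y^{\rm rep})\ge d(\mathbf y^{\rm new})\}\big]/\,\mathbb E[W]$, with expectations over the replicate.

The weights depend on neither $d$ nor $\mathbf y^{\rm new}$, so this is a holdout check.

**Theorem 3.** *In this setting, the local size of every sequence of holdout checks satisfies the lower bound of Theorem 1 and, for $k\ge2$, the lower bound (3). Under conditions 1–3, the reweighted HPC has local size at most $\Psi\log(e/\Psi)$.*

This is consistent with the calibration theorem of Moran et al. The difficult diagnostics measure the distance to a point within $O(m^{-1/2})$ of the true parameter, and such distances are not asymptotically normal.

## 4 A comparison of predictive checks

We return to the Gaussian model with $m\le n$.

**The HPC.** By Proposition 1(b), the flat-prior HPC is minimax up to logarithms whenever $ks\alpha^{2/k}$ is bounded. In that regime, changing the reference distribution gains little. As $k\to\infty$ at a fixed split and level, however, its size tends to one (Section 2.1). For $m<n$, the check $Q_{1-s}$ keeps the guarantee of Theorem 2(c).

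**The reweighted HPC.** With a flat prior, the sample mean as estimator and $\hat{\mathcal I}=I_k$, Algorithm 1 is exactly $Q_{v(\alpha)}$. It changes only the law of the replicated mean. For every location-invariant diagnostic it therefore returns the same $p$-value as the HPC and has the same power.

**Conditional checks.** Suppose the replicates may depend on the holdout data. Draw them from the conditional law of $\mathbf y^{\rm new}$ given the mean of all $n+m$ observations. By sufficiency this law is free of $\theta$, and (1) is then a valid $p$-value for every diagnostic in every dimension. The inflation from $\alpha$ to $\Psi$ is thus caused by keeping the holdout data out of the reference distribution.

## 5 Discussion

We determined, up to logarithmic factors, the best type I error guarantee that a holdout check can offer for all prespecified diagnostics in the Gaussian location model. We also transferred the result to regular models of fixed dimension. An analyst who wants a substantially better guarantee must restrict the diagnostics, adapt the reference distribution to the diagnostic, or let it depend on the holdout data.

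Two questions remain. The bounds in Theorem 1 differ by a factor of order $\log^{3/2}(e/\Psi)$, which we have removed only in the high-dimensional limit. Also, our upper bounds do not cover diagnostics that depend on the training data or on a posterior draw. The lower bounds still apply to those larger classes, but they need not be sharp there.

## A Proofs

**Notation.** We write $\gamma_t$ for the law $N(0,tI_k)$ and $\phi_t$ for its density. The variables $N,N'$ are independent standard normals, independent of the chi variables $\chi_\nu$. In the Gaussian model, put

$$h=\sqrt m\,\theta,\qquad X=\sqrt m\,\bar{\mathbf y}^{\rm obs},\qquad Y=\sqrt m\,\bar{\mathbf y}^{\rm new},\qquad T=\sqrt m\,\bar{\mathbf y}^{\rm rep}.$$

Then $X\sim N(h,sI)$ and $Y\sim N(h,I)$, and $Y$ is independent of $(X,T)$. By sufficiency, the conditional law $K(X,\cdot)$ of $T$ given $X$ does not depend on $h$.

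### A.1 Proof of the lower bound in Theorem 1

The idea is to hide the center $c$ of the diagnostic near $h$. The holdout mean is sometimes much closer to $c$ than the training mean is. A replicate, which does not know the direction of $c$, can rarely match it.

Fix $\varepsilon\in(0,1)$ and let $E_c=\{\|Y-c\|\le\varepsilon\|X-c\|\}$. The $p$-value $p_c$ of $d_c$ is the conditional probability that $\|T-c\|\le\|Y-c\|$. Since $1\{p_c\le\alpha\}\ge1_{E_c}(1-p_c/\alpha)$,

$$P_h(p_c\le\alpha)\ \ge\ J(h,c):=P_h(E_c)-\frac1\alpha P_h\big(E_c,\ \|T-c\|\le\varepsilon\|X-c\|\big).\tag{4}$$

Fix $\sigma\ge0$. Take independent $\xi\sim\gamma_s$, $\zeta\sim\gamma_1$ and $G\sim\gamma_{\sigma^2}$, and define

$$U=\xi-G,\quad V=\zeta-G,\quad E=\{\|V\|\le\varepsilon\|U\|\},\quad \delta=\sup_{z\in\mathbb R^k}P\big(\|z+U\|\le\varepsilon\|U\|\ \big|\ E\big).$$

**Lemma 1.** *For every kernel $K$, including one that puts mass at infinity, $\sup_{h,c}J(h,c)\ge(1-\delta/\alpha)P(E)$.*

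*Proof.* Draw $h$ uniformly from $[-M,M]^k$, independently of $(\xi,\zeta,G)$. Set $c=h+G$, $X=h+\xi$ and $Y=h+\zeta$. Then $X-c=U$ and $Y-c=V$, so the first probability in $J$ averages to $P(E)$. The second averages to $\mathbb E\,\Gamma(h+\xi,U,V)$, where

$$\Gamma(x,U,V)=1_E\;K\big(x,\{t:\|t-x+U\|\le\varepsilon\|U\|\}\big)\in[0,1].$$

Given $(\xi,\zeta,G)$, the laws of $h+\xi$ and $h$ are within total variation distance $\|\xi\|_1/(2M)$. We may therefore replace $h+\xi$ by $h$ at a cost $O(1/M)$. As $h$ is independent of $(U,V)$, Fubini's theorem gives $\mathbb E\,\Gamma(h,U,V)\le\delta P(E)$. Let $M\to\infty$. ∎

**Lemma 2.** *We have $\delta\le2\varepsilon^k$. If $k\ge2$ and $\varepsilon^2=(k-1)/(k-1+t^2)$ with $t>0$, then also $\delta\le\bar F_{k-1}(t)$.*

*Proof.* The pair $(U,V)$ is a nondegenerate centered Gaussian vector in $\mathbb R^{2k}$. Hence $(U,V)=\rho\,(U_0,V_0)$, where the Mahalanobis norm $\rho\sim\chi_{2k}$ is independent of $(U_0,V_0)$.

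The event $E$ is determined by $(\|U_0\|,\|V_0\|)$. The joint law is unchanged when the same orthogonal map is applied to both vectors. Given the two norms, it follows that $U=\|U_0\|\rho\,\omega$, with $\omega$ uniform on the unit sphere and independent of $\rho$. After rescaling $z$, it suffices to bound $P(\|z+\rho\omega\|\le\varepsilon\rho)$ uniformly in $z$.

Let $B_k$ be the volume of the unit ball. The density of $\rho\omega$ is

$$q(x)=\frac{\|x\|^ke^{-\|x\|^2/2}}{2^{k-1}k!\,B_k}.$$

It peaks at radius $\sqrt k$. Let $\bar q$ equal $\max q$ inside that radius and $q$ outside. Then $\bar q\ge q$, and $\bar q$ is radially nonincreasing. Using $k!\ge2(k/e)^k$,

$$\int\bar q\le1+\frac{k^ke^{-k/2}}{2^{k-1}k!}\le1+(\sqrt e/2)^k\le2 .$$

If $\|z+x\|\le\varepsilon\|x\|$, then $q(x)\le\bar q((z+x)/\varepsilon)$. Integrating over $x$ gives the bound $2\varepsilon^k$.

For the second bound, the event has probability zero when $z=0$. When $z\ne0$ it implies

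$$-2\rho\,\langle z,\omega\rangle\ge\|z\|^2+(1-\varepsilon^2)\rho^2\ge2\rho\|z\|\sqrt{1-\varepsilon^2}.$$

Its probability is therefore at most $P(\omega_1\ge\sqrt{1-\varepsilon^2})=P(N/\chi_{k-1}\ge\sqrt{1-\varepsilon^2}/\varepsilon)=\bar F_{k-1}(t)$. ∎

**Lemma 3.** *Take $\sigma^2=(1-s)_+(1+s\varepsilon^2)/\{(1+s)(1-\varepsilon^2)\}$. If $s\varepsilon^2<1$, then $P(E)=P(N\ge\tau\chi_k)$, where $\tau>0$ and*

$$\tau^2=\frac{(1-\varepsilon^2)(1-s^2\varepsilon^2)}{\varepsilon^2(1+s)^2}\quad(s\le1),\qquad \tau^2=\frac{(1-s\varepsilon^2)^2}{4s\varepsilon^2}\quad(s\ge1).$$

*In all cases, with $\psi=\Psi(\varepsilon^k)$,*

$$P(E)\ge\frac{\psi}{\sqrt{4\pi(2+\log(1/\psi))}}.\tag{5}$$

*Proof.* If $s\varepsilon^2\ge1$, then $\sigma=0$, $\psi=1$ and $P(E)\ge1/2$, so (5) holds. Assume $s\varepsilon^2<1$.

As in Pitman's (1939) comparison of correlated variances, put $A=\varepsilon U-V$ and $A'=\varepsilon U+V$. Then $E=\{\langle A,A'\rangle\ge0\}$. The coordinate pairs of $(A,A')$ are i.i.d. bivariate normal. Their covariance is $-C$ and their covariance matrix has determinant $D$, where

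$$C=\sigma^2(1-\varepsilon^2)+1-s\varepsilon^2>0,\qquad D=4\varepsilon^2\{\sigma^2(1+s)+s\}.$$

Let $\sigma_A^2$ be the variance of a coordinate of $A$. Regression gives $A'=-CA/\sigma_A^2+\sqrt D\,Z/\sigma_A$, with $Z\sim\gamma_1$ independent of $A$. Thus $P(E)=P(N\ge\tau\chi_k)$ with $\tau=C/\sqrt D$.

For $s\le1$, our choice of $\sigma$ gives $C=2(1-s^2\varepsilon^2)/(1+s)$ and $D=4\varepsilon^2(1-s^2\varepsilon^2)/(1-\varepsilon^2)$. For $s\ge1$ it gives $C=1-s\varepsilon^2$ and $D=4s\varepsilon^2$. The formulas for $\tau$ follow. In both cases,

$$1+\tau^2=\frac{(1+s\varepsilon^2)^2}{\varepsilon^2g^2},\qquad\text{so}\qquad(1+\tau^2)^{-k/2}=\psi .$$

Birnbaum's (1942) inequality implies $P(N\ge x)\ge e^{-x^2/2}/\sqrt{2\pi(4+x^2)}$ for $x\ge0$. Tilting the law of $\chi_k^2$ by $e^{-\tau^2\chi_k^2/2}$ has normalizing constant $\psi$ and divides the variable by $1+\tau^2$. By Jensen's inequality,

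$$P(E)\ge\psi\;\mathbb E\Big[2\pi\Big(4+\frac{\tau^2\chi_k^2}{1+\tau^2}\Big)\Big]^{-1/2}\ge\psi\Big[2\pi\Big(4+\frac{k\tau^2}{1+\tau^2}\Big)\Big]^{-1/2}.$$

Finally, $k\tau^2/(1+\tau^2)\le k\log(1+\tau^2)=2\log(1/\psi)$. ∎

To finish, choose $\varepsilon^k=\alpha/4$. Lemma 2 gives $\delta\le\alpha/2$, so (4) and Lemma 1 give $R_k(\alpha)\ge P(E)/2$. We have $\psi\ge\Psi(\alpha)/4$, because $\Psi(\alpha)/\alpha$ is nonincreasing. The right side of (5) increases with $\psi$. Hence

$$R_k(\alpha)\ge\frac{\Psi}{8\sqrt{4\pi(2+\log4+\log(1/\Psi))}}\ge\frac{\Psi}{53\sqrt{\log(e/\Psi)}}.\qquad∎$$

### A.2 Proof of the upper bound in Theorem 1

Fix a check $Q$, a parameter $\theta$ and a level $\alpha$. For a measurable set $A$ of holdout datasets, define

$$a(A)=P_\theta(\mathbf y^{\rm new}\in A),\qquad b(A)=P_\theta\big(Q(A\mid\mathbf y^{\rm obs})\le\alpha\big).$$

The first lemma holds in any model.

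**Lemma 4.** *If $b(A)\le\beta(a(A))$ for all $A$, with $\beta:[0,1]\to[0,1]$ nonincreasing, then $P_\theta(p\le\alpha)\le\int_0^1\beta$ for every diagnostic. In particular, if $a(A)b(A)\le\psi$ for all $A$, then $P_\theta(p\le\alpha)\le\psi(1+\log^+(1/\psi))$.*

*Proof.* Let $A_t=\{d\ge t\}$ and $D=d(\mathbf y^{\rm new})$. The two samples are independent, so

$$P_\theta(p\le\alpha)=\mathbb E\,b(A_D)\le\mathbb E\,\beta(a(A_D)).$$

The variable $a(A_D)$ is an exact tail $p$-value, so it is stochastically at least uniform. This gives the first claim. For the second, take $\beta(a)=\min(1,\psi/a)$. ∎

For $Q_v$, define $f(y)=P\big(((h+y)/\sqrt m+e_i-\bar e)_{i\le m}\in A\big)$. A Gaussian sample mean is independent of the residuals, so

$$a(A)=\int f\,d\gamma_1,\qquad Q_v(A\mid\mathbf y^{\rm obs})=(f*\phi_v)(X-h),\qquad X-h\sim\gamma_s.\tag{6}$$

**Lemma 5.** *Let $s\lambda<1$, and let $r,v$ be as in (2). For every measurable $f:\mathbb R^k\to[0,1]$ and every $t>0$,*

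$$\Big(\int f\,d\gamma_1\Big)\ \gamma_s\{f*\phi_v\le t\}\ \le\ (t/\alpha)^r\,\Psi(\alpha).$$

*Proof.* Let $B=\{f*\phi_v\le t\}$ and $s_0=\min(s,1)$. Set

$$\Delta=r+s+rs,\qquad u=s_0/\Delta\in(0,1),\qquad w=1-u .$$

Then $v=w\Delta$ and $v-rw=ws(1+r)>0$. Put $\mu=r/(v-rw)$. From (2),

$$\frac{1-r}{s(1+r)}=\lambda,\qquad\frac{1+r}2=\frac1{1+s\lambda}.$$

*Step 1: a pointwise bound.* Let $x\in B$ and $z\in\mathbb R^k$. Since $f\le f^r$, Hölder's inequality and a Gaussian integral give

$$\begin{aligned}(f*\phi_w)(z)&\le(f*\phi_v)(x)^r\Big(\int\phi_w(y-z)^{\frac1{1-r}}\phi_v(y-x)^{-\frac r{1-r}}\,dy\Big)^{1-r}\\&\le t^rH^ke^{\mu\|x-z\|^2/2},\end{aligned}$$

where

$$H^2=v\,w^{-r}\Big(\frac{1-r}{v-rw}\Big)^{1-r}=\Delta\lambda^{1-r}.$$

*Step 2: completing the square.* Let $\eta=1/\{s(1+r)(1+s_0)\}$. Then

$$\frac{\|z\|^2}u+\frac{\|x\|^2}s-\mu\|x-z\|^2=\eta\|\Delta z+x\|^2+\eta'\|\Delta z-x\|^2,$$

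with $\eta'=0$ for $s\le1$ and $\eta'=\eta(1-2r/v)$ for $s\ge1$. To verify this, compare coefficients.

- For $s\le1$, use $u=s/\Delta$, $\eta=1/\{s(\Delta+1)\}$ and $\mu=\Delta\eta$.
- For $s\ge1$, use $u=1/\Delta$, $\Delta=v+1$, $2\eta=1/(\Delta-r)$ and $\mu=2\eta r\Delta/v$.

In the second case $v\ge2r$, so $\eta'\ge0$ always.

*Step 3: integration.* The Prékopa–Leindler inequality states that if nonnegative measurable functions satisfy $f_1(y)f_2(x)\le f_3((x+y)/2)^2$ for all $x,y$, then $\int f_1\int f_2\le(\int f_3)^2$. By Steps 1 and 2, it applies to

$$f_1(\Delta z)=(f*\phi_w)(z)\,e^{-\|z\|^2/(2u)},\quad f_2(x)=1_B(x)\,e^{-\|x\|^2/(2s)},\quad f_3(y)=(t^rH^k)^{1/2}e^{-\eta\|y\|^2}.$$

Because $u+w=1$, we have $\int f_1=\Delta^k(2\pi u)^{k/2}\int f\,d\gamma_1$. Also $\int f_2=(2\pi s)^{k/2}\gamma_s(B)$ and $(\int f_3)^2=t^rH^k(\pi/\eta)^k$. Therefore

$$\Big(\int f\,d\gamma_1\Big)\gamma_s(B)\le t^r\Big(\frac{H}{2\eta\Delta\sqrt{us}}\Big)^k=t^r\Big(\lambda^{\frac{1-r}2}\,\frac{1+r}2\,(1+s_0)\sqrt{s/s_0}\Big)^k .$$

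Since $(1+s_0)\sqrt{s/s_0}=g$, the right side equals $t^r\alpha^{1-r}\{g/(1+s\lambda)\}^k=(t/\alpha)^r\Psi(\alpha)$. ∎

Taking $t=\alpha$ and using (6) gives $a(A)b(A)\le\Psi$ for $Q_{v(\alpha)}$. Lemma 4 now gives the upper bound. If $s\lambda\ge1$, the bound equals $1$ and holds trivially. ∎

### A.3 Proof of Proposition 1

(a) Let $\varphi(L)=-\log\Psi(e^{-L})$. For $s\le1$ we have $\varphi(0)=0$ and

$$\varphi'(L)=r(e^{-L})=\tanh\big(L/k+\tfrac12\log(1/s)\big).$$

This derivative is concave on $[0,\infty)$ and takes values in $[0,1)$.

Put $j=\lceil\log(1/\alpha)\rceil$, $r=r(e^{-j})$ and $\ell=\log(e/\Psi(\alpha))\ge1$. Concavity gives $jr\le2\varphi(j)$, and $\varphi'\le1$ gives $\varphi(j)\le\ell$. Hence

$$j^{2r}=(jr)^{2r}r^{-2r}\le4\ell^2e^{2/e}.$$

If $Q^*(A\mid\mathbf y^{\rm obs})\le\alpha$, then $Q_{v(e^{-j})}(A\mid\mathbf y^{\rm obs})\le j(j+1)\alpha\le2ej^2e^{-j}$. Lemma 5 at level $e^{-j}$ gives

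$$a(A)b(A)\le(2ej^2)^r\,\Psi(e^{-j})\le8e^{1+2/e}\ell^2\,\Psi(\alpha)\le46\,\ell^2\,\Psi(\alpha).$$

Apply Lemma 4.

(b) Use Lemma 5 at a level $\alpha'\to0$, with $t>\alpha$ fixed. Then $r\to1$ and $(\alpha')^{1-r}\to1$, so the bound tends to $t(1+s)^k$. Also $f*\phi_v\to f*\phi_{1+s}$ uniformly, so eventually $\{f*\phi_{1+s}\le\alpha\}\subset\{f*\phi_v\le t\}$.

Letting $t\downarrow\alpha$ shows that $Q_{1+s}$ satisfies $a(A)b(A)\le\alpha(1+s)^k\le e^{ks\lambda}\Psi$. Apply Lemma 4. ∎

### A.4 Proof of Theorem 2 and of (3)

For (a), fix $\varepsilon^2\in(1/s,1)$ and $\sigma=0$. As $k\to\infty$, the law of large numbers gives $P(E)\to1$, while $\delta\le2\varepsilon^k\to0$. Apply (4) and Lemma 1.

For $s\le1$, inequality (3) follows from (4), Lemma 1, the second bound of Lemma 2, and the identity $P(E)=\bar F_k(\sqrt k\,\tau)$ of Lemma 3. Letting $k\to\infty$ with $t$ fixed gives

$$\liminf_{k\to\infty}R_k(\alpha)\ge\big(1-\Phi(-t)/\alpha\big)\,\Phi(-t\sqrt\kappa),\qquad\kappa=\frac{1-s}{1+s}.\tag{7}$$

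For (b), $\kappa=0$, and letting $t\to\infty$ gives the lower bound $1/2$. The check $\mathbf y^{\rm rep}=\mathbf y^{\rm obs}$ rejects only if $d(\mathbf y^{\rm obs})<d(\mathbf y^{\rm new})$. By exchangeability its size is at most $1/2$.

For the lower bound in (c), choose $\Phi(-t)=\alpha/2$ in (7). The map $x\mapsto\Phi(\sqrt\kappa\,\Phi^{-1}(x))$ vanishes at $0$. It is concave on $(0,1/2]$, because its derivative $\sqrt\kappa\exp\{(1-\kappa)\Phi^{-1}(x)^2/2\}$ decreases there. Its value at $\alpha/2$ is thus at least $\Lambda/2$, and (7) is at least $\Lambda/4$.

For the upper bound in (c), use (6) with $v=1-s$. Put $F=f*\phi_{1-s}$ and $B=\{F\le\alpha\}$. Then $a(A)=\int F\,d\gamma_s$ and $b(A)=\gamma_s(B)=:b$. Suppose $b>0$. The Neyman–Pearson lemma for two Gaussian shifts gives

$$F(x)\le\Phi\big(\Phi^{-1}(\alpha)+\operatorname{dist}(x,B)/\sqrt{1-s}\big).$$

The Gaussian isoperimetric inequality (Borell, 1975) states that $\gamma_s\{\operatorname{dist}(\cdot,B)\le t\sqrt s\}\ge\Phi(\Phi^{-1}(b)+t)$ for $t\ge0$. With $L=\sqrt{s/(1-s)}$, these two facts yield

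$$a(A)\le \Xi(b):=\mathbb E\,\Phi\big(\Phi^{-1}(\alpha)+L(N-\Phi^{-1}(b))_+\big).$$

The function $\Xi$ is nonincreasing. So $b(A)\le\beta(a(A))$, where $\beta(a)$ is the length of $\{b'\in(0,1):\Xi(b')\ge a\}$. This also holds when $b=0$. By Lemma 4, the size is at most

$$\int_0^1\beta=\int_0^1\Xi=\mathbb E\,\Phi\big(\Phi^{-1}(\alpha)+L(N-N')_+\big)\le\frac\alpha2+\Phi\Big(\frac{\Phi^{-1}(\alpha)}{\sqrt{1+2L^2}}\Big).$$

Finally, $1+2L^2=1/\kappa$, and $\alpha\le\Lambda$ because $\alpha<1/2$. ∎

### A.5 Proof of Theorem 3

Reparametrize linearly so that $\mathcal I=I_k$. Define

$$S(\mathbf y)=\frac1{\sqrt m}\sum_{i\le m}\dot\ell(y_i),\qquad X_n=\frac{\sqrt m}n\sum_{i\le n}\dot\ell(y_i^{\rm obs}).$$

We use two standard facts (van der Vaart, 1998, Theorems 7.2 and 6.6).

- *Local asymptotic normality.* If $h_n\to h$, the log likelihood ratio of $\theta_{h_n}$ to $\theta_0$ is $\langle h,S\rangle-\|h\|^2/2+o_P(1)$ for a sample of size $m$. For the training sample it is $(\langle h,X_n\rangle-\|h\|^2/2)/s+o_P(1)$. These laws are contiguous to those under $\theta_0$.
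- *Le Cam's third lemma.* If a statistic converges jointly with the likelihood ratio under $\theta_0$, then under $\theta_{h_n}$ it converges to the limit law tilted by the limiting ratio.

**Lower bound.** Use the diagnostics $d_c=-\|S-c\|^2$. Put $Y_n=S(\mathbf y^{\rm new})$ and $T_n=S(\mathbf y^{\rm rep})$, and regard $T_n$ as a point of the compact space $\mathbb R^k\cup\{\infty\}$.

Along a subsequence, $(X_n,T_n)$ converges in law under $\theta_0$ to some $(X,T)$. Let $K$ be the conditional law of $T$ given $X$. The limiting likelihood ratio is a function of $X$ alone. Hence under every $\theta_h$ the limit has $X\sim N(h,sI)$ and the same conditional law $K$. Independently, $Y_n$ converges to $N(h,I)$.

Inequality (4) holds with $(X_n,Y_n,T_n)$ in place of $(X,Y,T)$. Its first event has a boundary of limiting probability zero, and its second event is closed. By the portmanteau theorem, along the subsequence,

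$$\liminf_n P_{\theta_h}(p_c\le\alpha)\ge J(h,c)\qquad\text{for all }h,c.$$

The local size is therefore at least $\sup_{h,c}J(h,c)$. Lemmas 1–3 give both lower bounds as before.

**Upper bound.** Take any bounded sequence $h_n$ and any measurable sets $A_n$. Let $a_n=a(A_n)$ and $b_n=b(A_n)$, computed under $\theta_{h_n}$ for the reweighted HPC $Q_n$. By Lemma 4, it suffices to show that $\limsup a_nb_n\le\Psi$.

Pass to a subsequence that attains this limit superior, along which $h_n\to h$ and $(S,1_{A_n})$ converges in law under $\theta_0$ to some $(Z,\iota)$. Set $f(z)=\mathbb E[\iota\mid Z=z]\in[0,1]$.

By condition 1, $\hat S:=\sqrt m(\hat\theta-\theta_0)=S+o_P(1)$ on samples of size $m$. So whenever $h'_n\to h'$, the pair $(\hat S,1_{A_n})$ converges under $\theta_{h'_n}$ to a pair $(Z',\iota')$ with $Z'\sim N(h',I)$ and $\mathbb E[\iota'\mid Z']=f(Z')$. In particular,

$$a_n\to\int f(h+y)\,d\gamma_1(y).$$

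For $x\in\mathbb R^k$ and positive semidefinite $\Sigma$, define

$$G_n(x,\Sigma)=\int\mathbb E_{\theta_{h'}}\Big[1_{A_n}\exp\Big\{-\frac{1-r}{2v}(\hat S-x)^\top\Sigma(\hat S-x)\Big\}\Big]\phi_s(h'-x)\,dh',$$

with the integrand set to zero if $\theta_{h'}\notin\Theta$. If $(x_n,\Sigma_n)\to(x,I)$, dominated convergence and $v=r(1+s)$ give

$$G_n(x_n,\Sigma_n)\to\int f(y)\,e^{-(1-r)\|y-x\|^2/(2v)}\phi_{1+s}(y-x)\,dy=r^{k/2}(f*\phi_v)(x).$$

With $A_n$ replaced by the whole space, the limit is $r^{k/2}$.

Let $\hat X_n=\sqrt m(\hat\theta(\mathbf y^{\rm obs})-\theta_0)$. Under $\theta_{h_n}$, conditions 1 and 2 and contiguity show that $(\hat X_n,\hat{\mathcal I})$ converges in law to $(X,I)$, with $X\sim N(h,sI)$. Since $0<W\le1$, condition 3 shows that the numerator of $Q_n(A_n\mid\mathbf y^{\rm obs})$ is $G_n(\hat X_n,\hat{\mathcal I})+o_P(1)$. The same holds for the denominator, with the whole space in place of $A_n$.

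By the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11), $Q_n(A_n\mid\mathbf y^{\rm obs})$ converges in law to $(f*\phi_v)(X)$. The portmanteau theorem then gives

$$\limsup_n b_n\le P\big((f*\phi_v)(X)\le\alpha\big).$$

Lemma 5, applied to $f(h+\cdot)$ with $t=\alpha$, yields $\limsup a_nb_n\le\Psi$. ∎
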